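\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\anc}{\rightsquigarrow}
\newcommand{\nanc}{\not\rightsquigarrow}
\newcommand{\MB}{\mathrm{MB}}

\begin{document}

\title{Local Causal Discovery with Background Knowledge\\ in Time Exponential Only in the Residual Clique Size}
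\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Background knowledge makes more causal relations identifiable. We show that it also lowers the exponent in the cost of identifying them. Zheng, Liu and He gave a sound and complete local algorithm for direct and non-ancestral information, but it can need exponentially many conditional independence tests even when the knowledge determines the whole graph. We give an algorithm that is sound and complete for any mixture of direct, ancestral and non-ancestral information. It returns the local structure of a target, together with its definite descendants, definite non-descendants and possible descendants, using $n^{w+O(1)}$ tests and time on $n$ variables. Here $w$ is the size of the largest clique, near or upstream of the target, that is still undirected after the direct and ancestral information has been applied. The best earlier clique bound depends on the cliques that are undirected without any knowledge, and these can have size $n$ when $w=1$. We prove that the exponent is optimal up to an additive constant. We also determine which types of knowledge lower it. Direct information can be combined with either ancestral or non-ancestral information, but a mixture of the last two can require $2^{\Omega(n)}$ tests even when it leaves a single DAG.
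\end{abstract}

\section{Introduction}

Many uses of a causal model concern one variable. To adjust for confounding one may use the parents of a treatment, and to build a counterfactually fair predictor one uses the non-descendants of a sensitive attribute \citep{zuo}. Conditional independencies determine a causal directed acyclic graph (DAG) only up to Markov equivalence, so the DAGs that fit the data may disagree about these sets. Relative to a set of DAGs, a variable $Y$ is called
\begin{itemize}
\item a \emph{definite descendant} of $X$ if all of them have a directed path from $X$ to $Y$;
\item a \emph{definite non-descendant} of $X$ if none of them has such a path;
\item a \emph{possible descendant} of $X$ in the remaining case.
\end{itemize}
Background knowledge shrinks the set. The orientations common to the remaining DAGs form a maximally partially directed acyclic graph (MPDAG).

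\citet{zheng} showed that the part of the MPDAG around $X$ can be learned locally from direct and non-ancestral information. They also showed that this part, with some further tests, decides the three relations above. Their results leave two questions open.

The first concerns ancestral information, that is, statements that one variable is a cause of another. With such information the remaining DAGs are no longer described by their MPDAG, and the known local criterion for definite descendants is incomplete.

The second concerns cost. Let the true DAG be complete on $v_1,\dots,v_n$, and suppose that the edges $v_i\to v_{i+1}$ are known. Then no edge of the MPDAG is undirected. Yet the algorithm of \citet{zheng} and its refinement by \citet{schubert} both try $2^{n-2}$ conditioning sets before accepting that $v_1$ and $v_n$ are adjacent. The recent bound of $n^{O(s)}$ tests \citep{gas} does not help, because $s$ is the largest undirected clique size \emph{before} knowledge is applied, and here $s=n$.

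One would like to pay only for the cliques that are undirected \emph{after} knowledge is applied. The obstacle is a circularity: the orientations implied by the knowledge depend on which edges are missing, and finding the missing edges is the expensive step. We break it by an induction along a causal order. Once an initial segment of the order has been learned, every ambiguity that our algorithm sees inside the segment is a true ambiguity of the MPDAG. The parent set of the next node therefore has a short description.

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and notation. Section~\ref{sec:learn} learns the local structure, Section~\ref{sec:relations} decides the causal relations, and Section~\ref{sec:lower} gives lower bounds. Proofs are in Appendix~\ref{app}. The paper establishes the following.
\begin{itemize}
\item The local structure can be learned exactly under all three types of knowledge, with $n^{w+O(1)}$ tests and time, where $w$ is the residual clique size of Definition~\ref{def:w} (Theorems~\ref{thm:main} and~\ref{thm:all}).
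\item The three causal relations have necessary and sufficient local criteria under all three types of knowledge, at polynomial extra cost (Theorem~\ref{thm:rel}).
\item The exponent is optimal up to an additive constant (Theorem~\ref{thm:lb}).
\item A cost polynomial in $n$ for bounded undirected clique size of the final MPDAG is achievable exactly when ancestral and non-ancestral information are not both allowed (Corollary~\ref{cor:dich}).
\end{itemize}

\section{Related Works and Methods}\label{sec:related}

\textbf{Local structure learning.} The MB-by-MB algorithm \citep{wang} learns a graph over one Markov blanket after another. \citet[Theorems 1 and 3]{zheng} extend it to direct and non-ancestral information; we refer throughout to the arXiv version of that paper. Their Theorem 2 says that knowledge does not increase the number of tests if nodes are visited in the same order. Their appendix gives a procedure for ancestral information, without a correctness theorem, that enumerates all possible parent sets. \citet{schubert} use known edges and gaps to skip tests in several algorithms, and \citet{ahn} use edge constraints to find adjustment sets locally. To our knowledge, no earlier bound on the number of tests is governed by the undirected cliques of the MPDAG.

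\textbf{Causal relationship identification.} \citet{fanghe} reduce ancestry to the orientation of the edges between a node and its critical set. Criteria for definite descendants are known without knowledge \citep{fanglocal} and for classes represented by an MPDAG \citep{zuo,zheng}. \citet{fangdcc} represent all three types of knowledge by direct causal clauses and process them in polynomial time, \emph{given} the Markov equivalence class. Our clauses are modelled on theirs, but they constrain orders instead of edges, so they can be used while the skeleton is unknown. In scheduling they are called AND/OR precedence constraints \citep{mohring}.

\textbf{The number of tests.} Building on \citet{shiragur}, \citet{gas} learn the equivalence class with $n^{O(s)}$ tests and show that $2^{\Omega(s)}$ are needed. We borrow their idea of using ancestral information during the adjacency search, and their use of sets closed under descendants. The inferences we draw from minimal separators go back to \citet{tian} and \citet{claassen}, and layers derived from non-ancestral relations appear in \citet{chen}. The proof of Theorem~\ref{thm:lb} adapts the edge-deletion argument of \citet{zhang}.

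\section{Preliminaries}\label{sec:prelim}

\subsection{Basic concepts}

Let $\cG$ be a DAG on a set $\bV$ of $n$ nodes. We write $pa$, $ch$, $sib$, $adj$ and $an$ for parents, children, neighbours along undirected edges, all neighbours, and ancestors. Each node is its own ancestor and descendant. A set is \emph{ancestral} if it contains the ancestors of its members. A \emph{clique} is a possibly empty set of pairwise adjacent nodes, and it is \emph{undirected} if all its edges are. A path is \emph{partially directed} if none of its edges points back towards its start. The Markov blanket $\MB(v)$ consists of the neighbours of $v$ and the other parents of its children.

A \emph{test} asks whether two nodes $a,b$ are d-separated in $\cG$ by a set $\bS\subseteq\bV\setminus\{a,b\}$, written $a\perp b\mid\bS$. As in \citet{zheng}, there are no hidden or selection variables, the distribution is Markov and faithful to $\cG$, and tests are answered correctly. A Markov blanket can be found with $n-1$ tests, because $y\in\MB(v)$ exactly when $v\not\perp y\mid\bV\setminus\{v,y\}$. The set $\MB(v)$ separates $v$ from every other node outside it.

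Two DAGs are \emph{equivalent} if they have the same d-separations. This holds exactly when they have the same skeleton and v-structures \citep{verma}. The MPDAG of a nonempty set of equivalent DAGs has their skeleton, with an edge directed exactly when all of them agree on its direction. The MPDAG of the whole equivalence class of $\cG$ is the CPDAG $\cC$. The nodes joined to $X$ by undirected paths, including $X$, form its \emph{B-component}. In $\cC$ this is called a chain component.

\subsection{Problem formulation and existing result}

The background knowledge $\cB$ is a set of true statements about pairs of distinct nodes of $\cG$. A statement is \emph{direct} ($a\to b$), \emph{ancestral} ($a\anc b$, meaning that $a$ is an ancestor of $b$), or \emph{non-ancestral} ($a\nanc b$). Let $[\cG,\cB]$ be the set of DAGs that are equivalent to $\cG$ and satisfy $\cB$, and let $\cG^*$ be its MPDAG. Let $\cB^+$ consist of the direct and ancestral statements, and let $\cG^+$ be the MPDAG of $[\cG,\cB^+]$.

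Given a target $X$, we want its \emph{local structure}: the parents, children and siblings in $\cG^*$ of every node in the B-component of $X$. This is what Theorems 1 and 3 of \citet{zheng} provide when $\cB$ has no ancestral statement. We also want the causal relation of $X$ to every other node in $[\cG,\cB]$.

\begin{definition}\label{def:w}
Let $\bK$ be the B-component of $X$ in $\cG^+$. Let $\bR$ consist of the nodes within skeleton distance two of $\bK$, together with all nodes that have a partially directed path in $\cG^+$ to one of them. The \emph{residual clique size} $w$ is the largest size of an undirected clique of $\cG^+$ inside $\bR$. We also put
\[
d=\max_{v\in\bR}|\MB(v)|,\qquad
\Phi(d,w)=\sum_{j=0}^{w}\binom dj\le\min\{2^d,(d+1)^w\}.
\]
\end{definition}

None of these quantities is given to the algorithm. Clearly $w\le s$.

\section{Local structure learning with all types of background knowledge}\label{sec:learn}

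\subsection{Direct and ancestral information}\label{sec:positive}

If $a\to b$ is an edge of $\cG$, then among equivalent DAGs the statements $a\to b$, $a\anc b$ and $b\nanc a$ mean the same. In this subsection we therefore write all of $\cB^+$ as ancestral statements.

The algorithm maintains an undirected graph $H$ containing the skeleton, an ordered partition of $\bV$ into \emph{tiers}, and a set of \emph{clauses} $(x;\bU)$ with $x\notin\bU$. A linear order of $\bV$ satisfies $(x;\bU)$ if $x$ comes before at least one node of $\bU$. The order is \emph{feasible} if it respects the tiers and satisfies all clauses. We write $x\prec y$ if $x$ comes before $y$ in every feasible order. A feasible order will always exist, so $\prec$ is a partial order.

Feasibility is decided by the standard greedy method. Write the tier requirements as clauses $(x;\{y\})$. Starting from $\bT=\bV$, repeatedly remove a node $x$ for which no clause $(x;\bU)$ has $\bU\subseteq\bT$. If $\bT$ becomes empty, the reverse order of removal is feasible. If the process gets stuck, every order violates a clause at its last node in $\bT$. Hence $\prec$ can be computed, since $x\prec y$ exactly when adding $(y;\{x\})$ destroys feasibility.

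Two subroutines act on a separation $a\perp b\mid\bS$.
\begin{itemize}
\item $\textsc{Shrink}(a,b,\bS)$ deletes nodes from $\bS$ one at a time, preserving the separation, until no single node can be deleted. It returns the resulting set.
\item $\textsc{Separate}(a,b,\bS)$ deletes the edge $a-b$ from $H$ and computes $\bS_{ab}=\textsc{Shrink}(a,b,\bS)$ and
\[
\bD_{ab}=\{c\notin\bS_{ab}\cup\{a,b\}:\ a\not\perp b\mid\bS_{ab}\cup\{c\}\}.
\]
It adds the clause $(c;\{a,b\})$ for each $c\in\bS_{ab}$, and replaces each tier $\bT$ by $\bT\setminus\bD_{ab}$ followed by $\bT\cap\bD_{ab}$.
\end{itemize}

Parent sets may be large, so we search over short descriptions of them.

\begin{definition}
A \emph{seed} of $v$ is a set $\bU\subseteq adj(v,H)$ such that the nodes of $\bU\cup\{v\}$ are pairwise adjacent in $H$ and pairwise incomparable under $\prec$. It generates the set
\[
\bP(v,\bU)=\{x\in adj(v,H):\ x\prec v,\text{ or }x\preceq u\text{ for some }u\in\bU\}.
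\]
\end{definition}

Algorithm~\ref{alg} grows outwards from $X$ and gives each visited node a budget of $t$ seeds. It stops as soon as the seeds near $X$ are exhausted, whatever remains unresolved elsewhere.

\begin{algorithm}[t]
\small
\caption{Local structure learning by seed search.}\label{alg}
\KwIn{A target $X$, access to tests, and the knowledge $\cB^+$.}
Let $H$ be complete, let $\bV$ be the only tier, and add $(a;\{b\})$ for each $a\anc b$ in $\cB^+$\;
\For{$t=1,2,4,\dots$}{
Continue a breadth-first search from $X$ along Markov blankets, until $t$ nodes have been visited in total or the search ends. On visiting $v$, find $\MB(v)$ and call $\textsc{Separate}(v,y,\MB(v))$ for each $y\in adj(v,H)\setminus\MB(v)$\;
\Repeat{this round changed neither $H$ nor $\prec$}{
For each visited $v$, list its $t$ smallest seeds $\bU$ (all of them if there are fewer) and compute the sets $\bP=\bP(v,\bU)$\;
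\ForEach{listed pair $(v,\bP)$}{
For each $y\in adj(v,H)$ with $v\perp y\mid\bP\setminus\{y\}$, call $\textsc{Separate}(v,y,\bP\setminus\{y\})$\label{ln:edge}\;
For each $a\anc b$ in $\cB^+$ with $a\in\bP$ and $b\notin\bP\cup\{v\}$, put $\bS=(\bP\cup\{v\})\setminus\{a\}$. If $a\perp b\mid\bS$, add the clause $(a;\textsc{Shrink}(a,b,\bS))$\label{ln:clause}\;
}
}
Let $\bL$ be the set of nodes reachable from $X$ along edges of $H$ with incomparable ends\;
\If{every node in $\bL$ or adjacent to $\bL$ in $H$ is visited and has at most $t$ seeds}{
\Return $\bL$, the tiers, the clauses, and the graph $G$ formed by the edges of $H$ that meet $\bL$, with $x-y$ directed as $x\to y$ when $x\prec y$\;
}
}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every DAG $\cG$, target $X$ and set $\cB^+$ of true direct and ancestral statements, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
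\item[(i)] It returns $\bL=\bK$, and each $Z\in\bK$ has the same parents, children and siblings in $G$ as in $\cG^+$.
\item[(ii)] All nodes of $\bK$ have the same set $\Pi$ of parents outside $\bK$. The orientations of the edges inside $\bK$ that occur in $[\cG,\cB^+]$ are exactly those induced by feasible orders.
\item[(iii)] The number of tests and the running time are at most $n^{O(1)}\Phi(d,w)\le n^{w+O(1)}$, with absolute implied constants.
\end{enumerate}
\end{theorem}

For direct information, part (i) is the conclusion of Theorem 1 of \citet{zheng}. Part (ii) retains the joint restrictions that an MPDAG cannot express. Part (iii) gives a polynomial bound whenever $w$ is bounded, with no restriction on degrees, Markov blankets or the cliques of the CPDAG. This covers the complete DAG in the introduction, where $w=1$. It also covers knowledge that says nothing explicit about the order of the clique.

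\begin{example}
Take a complete DAG on $v_1,\dots,v_m$, in this order, and for each $i<m$ add a node $y_i$ whose only edge is $v_{i+1}\to y_i$. Let $\cB=\{v_i\anc y_i:i<m\}$. The CPDAG is undirected, so $s=m$, while $\cG^+=\cG$ and $w=1$. When $v_i$ is in a set listed for $v_{i+1}$, Line~\ref{ln:clause} finds $v_i\perp y_i\mid v_{i+1}$ and adds $(v_i;\{v_{i+1}\})$. After these clauses have been found, the empty seed of $v_j$ generates all $j-1$ of its parents.
\end{example}

\subsection{Adding non-ancestral information}

Let $Z\in\bK$, $Y\neq Z$ and $\mathbf A_Z=adj(Z,G)\cap\bK$. A clique $\bQ\subseteq\mathbf A_Z$ \emph{screens $Y$ from $Z$} if $Y\in\Pi\cup\bQ$ or $Z\perp Y\mid\Pi\cup\bQ$. The next lemma plays the role of Lemma 2 of \citet{zheng}. It replaces their enumeration of parent sets by linearly many tests.

\begin{lemma}\label{lem:screen}
If no maximal clique of $\mathbf A_Z$ screens $Y$ from $Z$, then $Z\anc Y$ in every DAG of $[\cG,\cB^+]$. Otherwise, let $\bQ$ be one that does, and put
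\[
\Gamma(Z,Y)=\{q\in\bQ:\ \bQ\setminus\{q\}\text{ does not screen $Y$ from $Z$}\}.
\]
Then a DAG $\cG'\in[\cG,\cB^+]$ satisfies $Z\nanc Y$ if and only if $\Gamma(Z,Y)\subseteq pa(Z,\cG')$. The computation takes at most $2|\mathbf A_Z|+1$ tests and polynomial time.
\end{lemma}

We follow Algorithm~\ref{alg} by a \emph{completion step}. For each $Z\nanc Y$ in $\cB$ with $Z\in\bK$, add the clauses $(q;\{Z\})$ for $q\in\Gamma(Z,Y)$. This set is defined because the statement holds in $\cG$. Then recompute $\prec$ and direct the edges of $G$ accordingly.

\begin{theorem}\label{thm:all}
Let $\cB$ be any set of true direct, ancestral and non-ancestral statements. After the completion step, the orientations inside $\bK$ that occur in $[\cG,\cB]$ are exactly those induced by feasible orders. Each $Z\in\bK$, and hence each node of the B-component of $X$ in $\cG^*$, has the same parents, children and siblings in $G$ as in $\cG^*$. The total cost is $n^{O(1)}\Phi(d,w)$ tests and time.
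\end{theorem}

In this bound, non-ancestral statements do not lower $w$. Theorem~\ref{thm:mixed} will show that in general one cannot replace $\cG^+$ by $\cG^*$ in the bound. When there are no ancestral statements, however, a global variant of the seed search achieves the clique size of $\cG^*$.

\begin{theorem}\label{thm:negative}
Let $\cB$ consist of true direct and non-ancestral statements. Let $w^*$ be the largest size of an undirected clique of $\cG^*$, and $d^*$ the largest size of a Markov blanket. Then all of $\cG^*$ can be learned with $n^{O(1)}\Phi(d^*,w^*)$ tests and time.
\end{theorem}

\section{Local characterization of causal relations}\label{sec:relations}

For a class represented by an MPDAG, \citet[Corollary 1]{zheng} detect definite descendants by conditioning on the parents of $X$ together with either all its siblings or a maximal clique of them. With ancestral information this test misses some definite descendants, as a small extension of an example of \citet{fangdcc} shows.

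\begin{example}\label{ex:fail}
Let $X,a,b$ form a triangle with $X\to a$, and let each of two further nodes $Y,Y'$ have parents $a$ and $b$. Let $\cB=\{X\anc Y'\}$. In $\cG^*$ the triangle is undirected, and $X\perp Y\mid\{a,b\}$, so the test does not report $Y$ as a definite descendant. But every DAG of $[\cG,\cB]$ has $X\to a$ or $X\to b$, and therefore has a directed path from $X$ to $Y$.
\end{example}

\begin{theorem}\label{thm:rel}
Let $\cB$ be as in Theorem~\ref{thm:all}, and consider the feasible orders after the completion step. For $Y\ne X$, the following hold in $[\cG,\cB]$.
\begin{enumerate}
\item[(i)] $Y$ is a definite non-descendant of $X$ if and only if $Y\in pa(X,\cG^*)$ or $X\perp Y\mid pa(X,\cG^*)$.
\item[(ii)] $Y$ is a definite descendant of $X$ if and only if either no maximal clique of $\mathbf A_X$ screens $Y$ from $X$, or no feasible order puts all of $\Gamma(X,Y)$ before $X$.
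\end{enumerate}
Hence all nodes can be classified with a total of $n^{O(1)}\Phi(d,w)$ tests and time.
\end{theorem}

Part (i) says that Theorem 4 of \citet{zheng} remains true with ancestral information. Part (ii) supplies the missing criterion. In Example~\ref{ex:fail} we have $\Gamma(X,Y)=\{a,b\}$, and no feasible order puts both nodes before $X$.

\section{Lower bounds}\label{sec:lower}

The bounds in this section hold for randomized algorithms with unlimited computation, even if the algorithm is told the family from which $\cG$ is taken. By \emph{solving} an instance we mean either of two tasks: finding $pa(X,\cG^*)$, or classifying the causal relations of $X$ to all other nodes.

\begin{theorem}\label{thm:lb}
Let $k\ge2$ and $m\ge1$. There are a set $\cB$ of direct statements, a target, and a family of DAGs on $n=km+2$ nodes that satisfy $\cB$ and whose MPDAGs have no undirected clique of size above $k+1$, with the following property. Any algorithm that solves each instance with probability at least $2/3$ makes at least $m^k/3$ tests in expectation on one of them.
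\end{theorem}

For each fixed $w\ge3$, residual clique size at most $w$ can thus force $\Omega(n^{w-1})$ tests. The next result shows that the two kinds of indirect knowledge behave differently together than they do separately.

\begin{theorem}\label{thm:mixed}
Let $k\ge3$. There are a set $\cB$ of ancestral and non-ancestral statements, a target, and a family of DAGs $\cG$ on $n=8k$ nodes, each with $[\cG,\cB]=\{\cG\}$, with the following property. Any algorithm that solves each instance with probability at least $2/3$ makes at least $2^{k-2}$ tests in the worst case.
\end{theorem}

Theorems~\ref{thm:main}, \ref{thm:negative} and~\ref{thm:mixed} together give a dichotomy.

\begin{corollary}\label{cor:dich}
Fix which of the three types of statement are allowed, and let $w^*$ be the largest undirected clique size of $\cG^*$. If ancestral and non-ancestral statements are not both allowed, the local structure can be learned with $n^{w^*+O(1)}$ tests and time. If both are allowed, there are no functions $f,g$ such that $f(w^*)\,n^{g(w^*)}$ tests suffice.
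\end{corollary}

\section{Discussion}

Direct and ancestral knowledge reduce the exponent of local causal discovery to the size of the cliques that they leave undirected. Non-ancestral knowledge can then be added exactly, at polynomial extra cost.

Our results assume correct tests. The conditioning sets can be large, we have not optimized the polynomial factor, and we make no finite-sample claim. On particular graphs MB-by-MB may finish sooner than Algorithm~\ref{alg}; where both apply, running them in alternation costs at most about twice the cheaper of the two. We do not know whether the global parameter in Theorem~\ref{thm:negative} can be replaced by a local one. It would also be interesting to obtain comparable savings for local learning with hidden and selection variables \citep{li}.

\appendix

\section{Proofs}\label{app}

\subsection{Existing results and lemmas}

We use three standard facts about d-separation \citep{lauritzen}. First, if $pa(v)\subseteq\bP$, $y\notin pa(v)$ and $\bP\cup\{y\}$ contains no descendant of $v$, then $v\perp y\mid\bP\setminus\{y\}$ (the local Markov property). Second, $a\perp b\mid\bS$ holds exactly when $\bS$ separates $a$ from $b$ in the moral graph of $an(\{a,b\}\cup\bS)$. Third, a path between $a$ and $b$ that is open given $\bS$ lies inside $an(\{a,b\}\cup\bS)$.

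\begin{lemma}[{\citealp[Theorem 4.1]{amp}; \citealp[Lemma 3.1]{ida}}]\label{lem:cpdag}
Each chain component of $\cC$ induces an undirected chordal graph, and its nodes have the same parents in $\cC$. The parent sets of $v$ in the DAGs equivalent to $\cG$ are exactly the sets $pa(v,\cC)\cup\bQ$ with $\bQ\subseteq sib(v,\cC)$ a clique.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 4]{meek}}]\label{lem:meek}
Let $M$ arise from a DAG by making some edges undirected, none of which is in a v-structure. Suppose that no undirected edge $a-b$ of $M$ is in any of these configurations:
\begin{itemize}
\item[R1:] $c\to a$, with $c,b$ nonadjacent;
\item[R2:] $a\to c\to b$;
\item[R3:] $a-c\to b$ and $a-e\to b$, with $c,e$ distinct and nonadjacent;
\item[R4:] $a-e\to c\to b$, with $a,c$ adjacent and $e,b$ nonadjacent.
\end{itemize}
Then each undirected edge of $M$ takes both directions among the equivalent DAGs that contain all directed edges of $M$.
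\end{lemma}

The next two lemmas collect known facts (see Section~\ref{sec:related}), which we prove in the form needed here. For $v\neq y$, let the critical set $cr(v,y)$ consist of the second nodes of the chordless paths from $v$ to $y$ that are directed in some DAG equivalent to $\cG$.

\begin{lemma}\label{lem:parents}
In every DAG equivalent to $\cG$, the following hold for $v\ne y$.
\begin{enumerate}
\item[(i)] $v\nanc y$ if and only if $y\in pa(v)$ or $v\perp y\mid pa(v)$. Thus equivalent DAGs that give $v$ the same parents give it the same descendants.
\item[(ii)] $v\nanc y$ if and only if $cr(v,y)\subseteq pa(v)$.
\item[(iii)] If $v\nanc y$ and $y\notin pa(v)$, the subsets of $pa(v)$ that separate $v$ from $y$ are exactly those containing one fixed set.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) One direction is the local Markov property. For the other, a directed path from $v$ to $y$ avoids $pa(v)$ and is open given it.

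(ii) A shortest directed path from $v$ to $y$ is chordless, so its second node is a child of $v$ in $cr(v,y)$. Conversely, a chordless path that is directed in one equivalent DAG has no collider in any of them. It is therefore directed whenever its first edge points away from $v$.

(iii) All subsets of $pa(v)$ are judged in the moral graph of $an(\{v,y\})$. The neighbours of $v$ in this graph are its parents. A subset separates exactly when it contains each parent that can be reached from $y$ without passing through another parent.
\end{proof}

\begin{lemma}\label{lem:sep}
The sets computed by $\textsc{Separate}(a,b,\bS)$ have the following properties in every DAG equivalent to $\cG$.
\begin{enumerate}
\item[(i)] $\bS_{ab}\subseteq an(\{a,b\})$.
\item[(ii)] $\bD_{ab}$ contains all descendants of its members.
\item[(iii)] A common neighbour $c$ of $a$ and $b$ lies in $\bD_{ab}$ if $a\to c\leftarrow b$, and in $\bS_{ab}$ otherwise.
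\end{enumerate}
\end{lemma}
\begin{proof}
(i) Otherwise let $c$ be the last node of $\bS_{ab}\setminus an(\{a,b\})$ in a topological order. It is not an ancestor of $\{a,b\}\cup(\bS_{ab}\setminus\{c\})$. Since $c$ could not be deleted, some path between $a$ and $b$ is open given $\bS_{ab}\setminus\{c\}$. This path avoids $c$, so it is open given $\bS_{ab}$, a contradiction.

(ii) Let $c\in\bD_{ab}$. Then $c\notin an(\{a,b\}\cup\bS_{ab})$, since otherwise adding $c$ would enlarge the separator without changing the moral graph. A descendant $c'\ne c$ of $c$ is therefore outside $an(\{a,b,c\}\cup\bS_{ab})$. A path between $a$ and $b$ that is open given $\bS_{ab}\cup\{c\}$ avoids $c'$, and its colliders are ancestors of $\bS_{ab}\cup\{c'\}$. So it is open given the latter set.

(iii) The path $a,c,b$ is blocked by $\bS_{ab}$. If $c$ is a collider on it, then $c\notin\bS_{ab}$ and adding $c$ opens it. Otherwise $c\in\bS_{ab}$.
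\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

Lemma~\ref{lem:sound} shows that the orientations found are sound, and Lemma~\ref{lem:seed} shows that one seed suffices at each node. Lemma~\ref{lem:reorient} is the main step. We apply it to $\bL$ for correctness, and to initial segments of a topological order for the cost bound.

\begin{lemma}\label{lem:sound}
Throughout Algorithm~\ref{alg}, $H$ contains the skeleton of $\cG$, and the following hold.
\begin{enumerate}
\item[(i)] Every DAG in $[\cG,\cB^+]$ has a feasible topological order. In particular, if $x,y$ are adjacent in $\cG$ and $x\prec y$, then $x\to y$ in $\cG^+$.
\item[(ii)] Suppose that $a-b$ has been deleted from $H$ and that $c$ is a common neighbour of $a,b$ in $\cG$. If $a\to c\leftarrow b$, then $a\prec c$ and $b\prec c$. Otherwise $(c;\{a,b\})$ is a clause.
\end{enumerate}
\end{lemma}
\begin{proof}
Only d-separated pairs are deleted from $H$. Let $\cG'\in[\cG,\cB^+]$. By Lemma~\ref{lem:sep}(ii) and induction over the splits, no edge of $\cG'$ points to an earlier tier. So $\cG'$ has a topological order that respects the tiers.

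Every clause $(x;\bU)$ has $x\in an(\bU,\cG')$, and thus holds in this order. For the initial clauses this is the knowledge, and for those of \textsc{Separate} it is Lemma~\ref{lem:sep}(i). For those of Line~\ref{ln:clause}, a set separating $a$ from $b$ must meet a directed path from $a$ to $b$. This proves (i).

For (ii), apply Lemma~\ref{lem:sep}(iii). In the collider case, the tier of $c$ was no earlier than those of $a$ and $b$. Since $c\in\bD_{ab}$ and $a,b\notin\bD_{ab}$, it is strictly later after the split.
\end{proof}

Call a round \emph{quiet} if it changes neither $H$ nor $\prec$. From now on we consider the state at the end of a quiet round. Let $\bU_v$ be the set of $\prec$-maximal elements of $\{x\in pa(v,\cG):x\not\prec v\}$. Call $v$ \emph{settled} if $\bU_v$ was listed for $v$ in that round.

\begin{lemma}\label{lem:seed}
$\bU_v$ is a seed of $v$. If $v$ is settled, then $\bP(v,\bU_v)=pa(v,\cG)$. Two settled nodes are adjacent in $H$ exactly when they are adjacent in $\cG$.
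\end{lemma}
\begin{proof}
Let $\sigma$ be a feasible topological order of $\cG$. The nodes of $\bU_v$ come before $v$ in $\sigma$, so they are incomparable with $v$. They are pairwise incomparable by maximality, and pairwise adjacent in $H$ by Lemma~\ref{lem:sound}(ii). Thus $\bU_v$ is a seed.

By construction, $\bP=\bP(v,\bU_v)$ contains $pa(v,\cG)$, and all its nodes come before $v$ in $\sigma$. So $v\perp y\mid\bP\setminus\{y\}$ for every non-descendant $y$ of $v$ that is not a parent. If $v$ is settled, no such $y$ is adjacent to $v$ in $H$, because Line~\ref{ln:edge} deleted nothing. This gives $\bP=pa(v,\cG)$. It also gives the last claim, since of any two nodes one is a non-descendant of the other.
\end{proof}

\begin{lemma}\label{lem:reorient}
Let $\bW$ be a set of settled nodes. Suppose that there is a set $\Pi$ such that $pa(x,\cG)\setminus\bW=\Pi$ for all $x\in\bW$, and $p\prec x$ for all $p\in\Pi$ and $x\in\bW$. For a feasible order $\pi$, let $\cG^\pi$ be obtained from $\cG$ by directing the edges inside $\bW$ according to $\pi$. Then $\cG^\pi\in[\cG,\cB^+]$. Consequently, every edge of $H$ inside $\bW$ with incomparable ends is an undirected edge of $\cG^+$.
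\end{lemma}
\begin{proof}
\emph{Acyclicity.} A directed cycle of $\cG^\pi$ cannot lie wholly inside or wholly outside $\bW$. So it has a segment that leaves $\bW$ at some $x$ and stays outside until it re-enters from some $p\in\Pi$. The part from $x$ to $p$ is a directed path of $\cG$. But $p\to x$ in $\cG$, a contradiction.

\emph{Equivalence.} Let $a,b$ be nonadjacent with a common neighbour $c$. The two edges at $c$ are unchanged unless $c$ and at least one of $a,b$ lie in $\bW$. Suppose that $c,b\in\bW$ and $a\notin\bW$. Then $a\notin\Pi$, as $a$ is not adjacent to $b$, so $c\to a$ in both graphs. Suppose that all three nodes lie in $\bW$. Then $a-b$ has been deleted, by Lemma~\ref{lem:seed}. By Lemma~\ref{lem:sound}(ii), $c$ comes after both $a$ and $b$ in $\pi$ exactly when it is a collider in $\cG$. So the v-structures agree.

\emph{The knowledge.} Let $a\anc b$ be in $\cB^+$. If $a\notin\bW$, its parents are unchanged, and the statement holds in $\cG^\pi$ by Lemma~\ref{lem:parents}(i). Let $a\in\bW$, and suppose that $a\nanc b$ in $\cG^\pi$. By the hypothesis on $\Pi$, all parents of $a$ in $\cG^\pi$ come before $a$ in $\pi$. We reach a contradiction by exhibiting a clause $(a;\bS')$ with $\bS'\subseteq pa(a,\cG^\pi)$.

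If $a$ and $b$ are adjacent, $(a;\{b\})$ is such a clause. Assume that they are not, and put $\Gamma=cr(a,b)$. By Lemma~\ref{lem:parents}(ii), $\Gamma\subseteq pa(a,\cG^\pi)$. Each node of $\Gamma$ is also a child of $a$ in some equivalent DAG. Hence $\Gamma\subseteq sib(a,\cC)$, and $\Gamma$ is a clique by Lemma~\ref{lem:cpdag}.

Let $v$ be the last node of the clique $\Gamma\cup\{a\}$ in $\cG$. Since $a\anc b$ in $\cG$, some node of $\Gamma$ is a child of $a$ there, so $v\neq a$. The edge between $a$ and $v$ has different directions in $\cG$ and $\cG^\pi$. Thus $v\in\bW$, and $v$ is settled.

Put $\bS=(pa(v,\cG)\cup\{v\})\setminus\{a\}$, which contains $\Gamma$. The nodes $a,v$ share a chain component. So Lemma~\ref{lem:cpdag} gives $pa(v,\cG)=pa(a,\cC)\cup\bQ$, where $\bQ\subseteq sib(v,\cC)$ is a clique containing $a$. Then $(\bQ\cup\{v\})\setminus\{a\}$ is a clique in $sib(a,\cC)$. By Lemma~\ref{lem:cpdag} again, each of $\bS$ and its subset $pa(a,\cC)\cup\Gamma$ is the parent set of $a$ in some equivalent DAG. Neither set contains $b$, and both contain $\Gamma$. By Lemma~\ref{lem:parents}(i) and (ii), both separate $a$ from $b$.

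As $v$ is settled, Line~\ref{ln:clause} was executed with $\bP=pa(v,\cG)$. It added the clause $(a;\bS')$ with $\bS'=\textsc{Shrink}(a,b,\bS)$. By Lemma~\ref{lem:parents}(iii), $\bS'$ is contained in every subset of $\bS$ that separates $a$ from $b$. Therefore
\[
\bS'\subseteq pa(a,\cC)\cup\Gamma\subseteq pa(a,\cG^\pi),
\]
as required.

For the last claim, such an edge is an edge of $\cG$ by Lemma~\ref{lem:seed}, and feasible orders place its ends in both ways.
\end{proof}

\begin{proof}[Proof of parts (i) and (ii)]
Suppose that the algorithm returns. Every node in $\bL$ or adjacent to $\bL$ in $H$ had all its seeds listed, so it is settled. The edges of $H$ that meet $\bL$ are therefore exactly those of $\cG$. By the definition of $\bL$, each edge between $\bL$ and its complement has comparable ends.

We check the hypothesis of Lemma~\ref{lem:reorient} for $\bW=\bL$. Let $x,y\in\bL$ be adjacent and incomparable, and let $p\notin\bL$ be a parent of $x$ in $\cG$. Then $p\prec x$. If $p$ and $y$ were nonadjacent, $p-y$ would have been deleted, and Lemma~\ref{lem:sound}(ii) would give either $y\prec x$ or the clause $(x;\{p,y\})$. That clause and $p\prec x$ imply $x\prec y$. Both are impossible, so $p$ and $y$ are adjacent, and hence comparable. Since $y\prec p$ would give $y\prec x$, we have $p\prec y$, and so $p\to y$. As $\bL$ is connected by edges with incomparable ends, the hypothesis follows.

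By Lemmas~\ref{lem:sound}(i) and~\ref{lem:reorient}, an edge meeting $\bL$ is directed in $\cG^+$ exactly when its ends are comparable, and it then agrees with $\prec$. So $\bL=\bK$ and (i) holds. The same two lemmas give the two inclusions in (ii).
\end{proof}

\begin{proof}[Proof of part (iii)]
Write $\Phi=\Phi(d,w)$, and consider a quiet round with $t\ge\max\{n,\Phi\}$. We show that the algorithm returns after it.

All nodes connected to $X$ in the skeleton have been visited, including all of $\bR$. Each $v\in\bR$ thus has $adj(v,H)\subseteq\MB(v)$. It has at most $\Phi$ seeds of size at most $w$, and all of these were listed.

The set $\bR$ is ancestral in $\cG$, since no edge of $\cG$ is reversed in $\cG^+$. We claim that all its nodes are settled. Take $v\in\bR$, and assume by induction that the set $\bW$ of nodes of $\bR$ before $v$ in a fixed topological order consists of settled nodes. The set $\bW$ is ancestral, so Lemma~\ref{lem:reorient} applies with $\Pi=\emptyset$. It shows that the seed $\bU_v\subseteq\bW$ is an undirected clique of $\cG^+$. Hence $|\bU_v|\le w$, and $v$ is settled.

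Now apply Lemma~\ref{lem:reorient} to $\bW=\bR$. Inside $\bR$, the graph $H$ equals the skeleton, and the edges with incomparable ends are exactly the undirected edges of $\cG^+$. If $v$ is within distance one of $\bK$, then $\MB(v)\subseteq\bR$: the neighbours of $v$ are within distance two, and $\bR$ is ancestral. So all edges of $H$ at such a node $v$ lie inside $\bR$. It follows that $\bL=\bK$, and that its neighbours in $H$ are its neighbours in $\cG$. It also follows that every seed of such a node $v$ is an undirected clique inside $\bR$. Each such node has at most $\Phi\le t$ seeds, so the algorithm returns.

Thus $t<2\max\{n,\Phi\}$ throughout. Since $\Phi\le2^n$, there are $O(n)$ values of $t$, each with one quiet round. Every other round deletes an edge or makes a new pair comparable, so there are $O(n^2)$ rounds in all. A round treats at most $nt$ pairs $(v,\bP)$, and each needs polynomially many tests because $|\cB^+|\le2n^2$. The visits need polynomially many tests in total. So there are $n^{O(1)}\Phi$ tests and at most that many clauses.

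Computing $\prec$ takes time $n^{O(1)}$ times the number of clauses. Subsets of seeds are seeds, so the $t+1$ smallest seeds of a node can be generated in time $n^{O(1)}t$ by adding one node at a time. This gives the time bound.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:screen}}

\begin{proof}
The set $\bK$ lies in one chain component of $\cC$. So $\mathbf A_Z\subseteq sib(Z,\cC)$ and $pa(Z,\cC)\subseteq\Pi$. The rest of $\Pi$ is a clique in $sib(Z,\cC)$, and its nodes are adjacent to all of $\bK$. By Lemma~\ref{lem:cpdag}, for every clique $\bQ\subseteq\mathbf A_Z$, the set $\Pi\cup\bQ$ is the parent set of $Z$ in some equivalent DAG. Lemma~\ref{lem:parents}(i) and (ii) then give
\begin{equation}\label{eq:screen}
\bQ\text{ screens $Y$ from $Z$}\iff cr(Z,Y)\subseteq\Pi\cup\bQ .
\end{equation}
Every DAG in $[\cG,\cB^+]$ gives $Z$ a parent set of this form. If no maximal clique screens, then by \eqref{eq:screen} no clique does, so $Z\anc Y$ in all these DAGs. Otherwise \eqref{eq:screen} gives $\Gamma(Z,Y)=cr(Z,Y)\setminus\Pi$, and Lemma~\ref{lem:parents}(ii) applies.

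Finally, $\mathbf A_Z$ induces a chordal graph. It has at most $\max\{1,|\mathbf A_Z|\}$ maximal cliques, which can be listed in polynomial time. Finding $\Gamma(Z,Y)$ takes at most $|\mathbf A_Z|$ further tests.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:all}}

\begin{proof}
A DAG in $[\cG,\cB]$ has a topological order that was feasible before the completion step. By Lemma~\ref{lem:screen}, this order also satisfies the new clauses.

Conversely, let $\pi$ be feasible after the step, and form $\cG^\pi$ with $\bW=\bK$. By Lemma~\ref{lem:reorient}, $\cG^\pi\in[\cG,\cB^+]$. A statement $Z\nanc Y$ with $Z\in\bK$ holds in $\cG^\pi$ by the new clauses and Lemma~\ref{lem:screen}. One with $Z\notin\bK$ holds because $Z$ has the same parents, and hence the same descendants, as in $\cG$. So $\cG^\pi\in[\cG,\cB]$.

An edge inside $\bK$ is therefore directed in $\cG^*$ exactly when its ends are comparable. The edges between $\bK$ and its complement are already directed in $\cG^+$. The step adds polynomially many tests and clauses, so the cost bound is unchanged.
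\end{proof}

\subsection{Proof for Theorem~\ref{thm:negative}}

Write each direct statement $a\to b$ as $b\nanc a$. Non-ancestral statements need not be realized by one linear order, since $a\nanc b$ and $b\nanc a$ can both hold. We therefore drop the tiers and clauses, and keep only $H$ and the sets $\bS_{ab},\bD_{ab}$ of its deleted edges. Let $\bN(v)$, $v\in\bV$, be the smallest sets satisfying these rules, with $a,b$ taken in either order:
\begin{itemize}
\item[(N0)] if $v\nanc y$ is in $\cB$, then $y\in\bN(v)$;
\item[(N1)] if $c\in\bD_{ab}$, then $\bV\setminus\bD_{ab}\subseteq\bN(c)$;
\item[(N2)] if $a\in\bN(c)$ for some $c\in\bS_{ab}\cup\{b\}$, then $\bS_{ab}\subseteq\bN(b)$.
\end{itemize}
In every DAG of $[\cG,\cB]$, the set $\bN(v)$ contains no descendant of $v$. Rule (N1) preserves this by Lemma~\ref{lem:sep}(ii). In (N2), Lemma~\ref{lem:sep}(i) makes $c$ an ancestor of $b$, so $b\nanc a$. Each node of $\bS_{ab}$ is an ancestor of $a$ or a proper ancestor of $b$, so it is not a descendant of $b$.

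Draw an \emph{arrow} $x\mapsto y$ if $x,y$ are adjacent in $H$ and $x\in\bN(y)$. Write $x\sqsubseteq y$ if a possibly empty sequence of arrows leads from $x$ to $y$. In this subsection a seed of $v$ is a clique $\bU\subseteq adj(v,H)$ of $H$ whose nodes are pairwise incomparable under $\sqsubseteq$. It generates
\[
\bP(v,\bU)=\{x\in adj(v,H):\ x\in\bN(v),\text{ or }x\sqsubseteq u\text{ for some }u\in\bU\}.
\]

The algorithm first visits all nodes. For $t=1,2,4,\dots$ it repeats the following round until $H$ is unchanged: compute $\bN$ and $\sqsubseteq$, list the $t$ smallest seeds of every node, and execute Line~\ref{ln:edge} for the generated sets. If every node then has at most $t$ seeds, it returns $H$ directed according to $\sqsubseteq$.

Call $v$ \emph{clean} if each of its neighbours in $H$ is a parent or a descendant of $v$ in $\cG$. Arrows into a clean node are edges of $\cG$. Other arrows may be false edges, so we rely on $\sqsubseteq$ only inside clean ancestral sets.

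\begin{lemma}\label{lem:negative}
Let $\bW$ be an ancestral set of $\cG$ whose nodes are clean. Then every edge of $H$ inside $\bW$ with ends incomparable under $\sqsubseteq$ is an undirected edge of $\cG^*$.
\end{lemma}
\begin{proof}
On $\bW$, the graph $H$ equals the skeleton. A sequence of arrows ending in $\bW$ is a directed path of $\cG$ inside $\bW$. By (N1) and Lemma~\ref{lem:sep}(iii), both edges of each v-structure in $\bW$ are arrows. We first prove the following for nodes of $\bW$, with edge directions taken in $\cG$.

\emph{Claim. If $p\sqsubseteq q$, $p\to q\to r$, and $p,r$ are nonadjacent, then $z\sqsubseteq r$ for every parent $z$ of $r$ that is adjacent to $p$.}

We use induction on the length of a shortest arrow sequence from $p$ to $q$. Both $q$ and $z$ lie in $\bS_{pr}$. So by (N2) we are done if $p\in\bN(q)$ or $p\in\bN(z)$. Assume that neither holds. The sequence then ends with an arrow $x\mapsto q$, where $x\ne p$. The nodes $p,x$ are adjacent, since a v-structure $p\to q\leftarrow x$ would give $p\in\bN(q)$. Thus $p\to x$.

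If $x$ is adjacent to $r$, then $x\to r$, and the induction hypothesis applies to $p,x,r$. Otherwise $q\in\bS_{xr}$ and $x\in\bN(q)$, so $\bS_{xr}\subseteq\bN(r)$ by (N2). This gives $q\mapsto r$, and it gives $z\mapsto r$ if $z$ is adjacent to $x$. There remain three cases, in which $z$ is not adjacent to $x$ and $z\neq q,x$.
\begin{itemize}
\item If $z,q$ are nonadjacent, the v-structure $z\to r\leftarrow q$ gives $z\mapsto r$.
\item If $z\to q$, the v-structure $z\to q\leftarrow x$ gives $z\mapsto q\mapsto r$.
\item If $q\to z$, then $q\in\bS_{xz}$, so $\bS_{xz}\subseteq\bN(z)$ by (N2). Also $p\in\bS_{xz}$, because $p\to x$ and $p$ is adjacent to $z$. So $p\in\bN(z)$, which was excluded.
\end{itemize}
This proves the claim.

Let $M$ be the skeleton on $\bW$, directed according to $\sqsubseteq$. All v-structures of $\cG$ in $\bW$ are directed in $M$. We show that each configuration of Lemma~\ref{lem:meek} would force $a\sqsubseteq b$, so that none occurs.
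\begin{itemize}
\item In R1, the triple $c,a,b$ is not a v-structure, so $a\to b$ in $\cG$. Apply the claim to $c,a,b$ with $z=a$.
\item In R2, use transitivity.
\item In R3, $a\in\bS_{ce}$ and $b\in\bD_{ce}$, so (N1) applies.
\item In R4, $b\to a$ in $\cG$ would force $e\to a$ by acyclicity, giving a v-structure at $a$. So $a\to b$ in $\cG$. Apply the claim to $e,c,b$ with $z=a$.
\end{itemize}

By Lemma~\ref{lem:meek}, a given undirected edge of $M$ can be directed either way by a DAG on $\bW$ that extends $M$ and is equivalent to the subgraph of $\cG$ on $\bW$. Substitute this DAG into $\cG$ to obtain $\cG'$. No edge enters $\bW$, so $\cG'$ is acyclic and has the same v-structures as $\cG$.

It remains to show that $\cG'$ satisfies $\cB$. Nodes outside $\bW$ keep their parents, and hence their descendants. Let $v\in\bW$, and suppose that $\cG'$ has a directed path from $v$ to some $y\in\bN(v)$. Choose a shortest such path. If $y$ is adjacent to $v$, then $y\mapsto v$, so $y\to v$ in $\cG'$, which closes a cycle. Otherwise $y-v$ has been deleted, because $v$ is clean. Then (N2) gives $\bS_{yv}\subseteq\bN(v)$. The separator $\bS_{yv}$ meets the interior of the path, contradicting the choice of the path.
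\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Consider a round that leaves $H$ unchanged, and a node $v$ whose proper ancestors are clean. On these ancestors $\sqsubseteq$ is a partial order. By (N1), $pa(v,\cG)\setminus\bN(v)$ is a clique of $H$, so its set $\bU$ of maximal elements is a seed. The set $\bP(v,\bU)$ contains $pa(v,\cG)$ and lies in $\bN(v)\cup an(\bU,\cG)$, which contains no descendant of $v$. By the local Markov property, $v$ is clean if $\bU$ was listed. Moreover $|\bU|\le w^*$ by Lemma~\ref{lem:negative}.

By induction along a topological order, all nodes are therefore clean if the stopping condition holds, and also if $t\ge\Phi(d^*,w^*)$. Suppose that all nodes are clean. Then $H$ is the skeleton, and every arrow is a directed edge of $\cG^*$. Together with Lemma~\ref{lem:negative} for $\bW=\bV$, this shows that $H$ directed by $\sqsubseteq$ equals $\cG^*$. It also shows that all seeds have size at most $w^*$.

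So the output is correct, and the algorithm stops once $t\ge\Phi(d^*,w^*)$. There are $O(n^2)$ rounds, each costing $n^{O(1)}t$ tests and time.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:rel}}

\begin{proof}
The set $pa(X,\cG^*)$ is the intersection of the parent sets of $X$ over $[\cG,\cB]$. It thus has the form $\Pi\cup\bQ$ for a clique $\bQ\subseteq\mathbf A_X$. By Lemma~\ref{lem:parents}(ii), $Y$ is a definite non-descendant exactly when $cr(X,Y)$ lies in this intersection. Now (i) follows from \eqref{eq:screen}.

By Lemma~\ref{lem:screen}, $Y$ fails to be a definite descendant exactly when some maximal clique screens it and some DAG in $[\cG,\cB]$ has $\Gamma(X,Y)\subseteq pa(X)$. By Theorem~\ref{thm:all}, such a DAG exists exactly when some feasible order puts $\Gamma(X,Y)$ before $X$. This proves (ii). The last condition is one feasibility check, with the added clauses $(q;\{X\})$ for $q\in\Gamma(X,Y)$.
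\end{proof}

\subsection{Proof for Theorem~\ref{thm:lb}}

\begin{proof}
The nodes are $X$, $Z$ and $\mathbf F=\{f_{i,l}:1\le i\le k,\ 1\le l\le m\}$. The knowledge consists of the $k$ chains $f_{i,1}\to\dots\to f_{i,m}$. Let $\cG_0$ be a complete DAG on $\mathbf F\cup\{Z\}$ that contains the chains and has $Z$ last, together with the edge $Z\to X$.

For $j\in\{1,\dots,m\}^k$, put $\mathbf I_j=\{f_{i,l}:l<j_i\}$, $a_j=f_{1,j_1}$ and $b_j=f_{2,j_2}$. Order $\mathbf F\cup\{Z\}$ consistently with the chains, with $\mathbf I_j$ first, then $a_j$ and $b_j$, then the rest of $\mathbf F$, and $Z$ last. Let $\cG_j$ be the complete DAG in this order without the edge $a_j\to b_j$, together with $Z\to X$.

In every MPDAG of this family, the edges within one chain are directed. So an undirected clique has at most $k+1$ nodes.

The DAG $\cG_0$ has no v-structure. Moving $X,Z$ to the front of its order, in this sequence, gives another member of $[\cG_0,\cB]$. So the edge between $X$ and $Z$ is undirected, and $Z$ is a possible descendant of $X$. In $\cG_j$, the v-structure $a_j\to Z\leftarrow b_j$ forces $Z\to X$. Both tasks therefore have different answers on $\cG_0$ and $\cG_j$.

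In all these DAGs, $X$ and a node of $\mathbf F$ are separated exactly by the sets containing $Z$. The only other nonadjacent pair is $a_j,b_j$ in $\cG_j$. A separator for it must contain the common parents $\mathbf I_j$. It can contain no other node, as each is a descendant of a common child. So the only test that distinguishes $\cG_j$ from $\cG_0$ is $a_j\perp b_j\mid\mathbf I_j$. These $m^k$ tests are distinct.

With the same random choices, the runs on $\cG_0$ and $\cG_j$ agree unless this test is made. To succeed on both with probability at least $2/3$, the algorithm must make it on $\cG_0$ with probability at least $1/3$. Summing over $j$ gives the bound.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:mixed}}

\begin{proof}
\emph{The family.} For $1\le i\le k$, take six \emph{main} nodes $q_i,a_i,b_i,c_i,u_i^0,u_i^1$ and two \emph{auxiliary} nodes $y_i,z_i$. For $\varepsilon\in\{0,1\}^k$, arrange the main nodes in four blocks.
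\begin{enumerate}
\item[I.] A complete DAG whose order lists, for $i=1,\dots,k$ in turn, the nodes $c_i,b_i,a_i,q_i$ if $\varepsilon_i=0$, and only $q_i$ if $\varepsilon_i=1$.
\item[II.] The nodes $u_i^{\varepsilon_i}$, with no edges among them.
\item[III.] The nodes $a_i,b_i,c_i$ with $\varepsilon_i=1$, with only the edges $a_i\to c_i$ among them.
\item[IV.] A complete DAG on the nodes $u_i^{1-\varepsilon_i}$, ordered by $i$.
\end{enumerate}
The DAG $\cG_\varepsilon$ also has all edges from earlier to later blocks. The auxiliary nodes have no children, and $pa(y_i)=\{c_i,q_i\}$ and $pa(z_i)=\{u_i^0,u_i^1\}$. The target is $X=q_k$.

The knowledge says that each parent of an auxiliary node is an ancestor of it, and that
\begin{gather*}
a_i\nanc b_i,\quad b_i\nanc c_i,\quad a_i\anc y_i,\quad q_k\anc u_i^0,\quad q_k\anc u_i^1\qquad(1\le i\le k),\\
q_{i-1}\anc q_i,\quad q_{i-1}\anc c_i,\quad u_{i-1}^0\anc z_i,\quad u_{i-1}^1\anc z_i\qquad(2\le i\le k).
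\end{gather*}
All these statements hold in every $\cG_\varepsilon$. In particular, $a_i$ reaches $y_i$ through $q_i$ if $\varepsilon_i=0$ and through $c_i$ if $\varepsilon_i=1$, and both $u_{i-1}^0$ and $u_{i-1}^1$ reach $z_i$ through $u_i^{1-\varepsilon_i}$.

\emph{Each class is a single DAG.} Consider any member of $[\cG_\varepsilon,\cB]$. The knowledge fixes the edges at the auxiliary nodes. The edges from II to III and IV, and from III to IV, are in v-structures and so are fixed.

If $\varepsilon_i=0$, the non-ancestral statements give $c_i\to b_i\to a_i$. Then $a_i$ cannot reach $c_i$, so $a_i\anc y_i$ forces $a_i\anc q_i$. Thus each node of block I is an ancestor of the next. Also $q_k$ is an ancestor of all of II, and hence of III and IV. This fixes all edges that meet block I.

If $\varepsilon_i=1$, then $a_i$ cannot reach its ancestor $q_i$, so $a_i\to c_i$. Finally, $u_{i-1}^{1-\varepsilon_{i-1}}$ cannot reach block II, so it must reach $z_i$ through $u_i^{1-\varepsilon_i}$. This fixes block IV.

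Hence $[\cG_\varepsilon,\cB]=\{\cG_\varepsilon\}$. The node $a_i$ is a parent of $X$ if $\varepsilon_i=0$ and a child of $X$ if $\varepsilon_i=1$. So the answer to either task determines $\varepsilon$.

\emph{Each test is informative for at most two strings.} Define the \emph{default answer} to a test of $x,y$ given $\bS$ to be ``separated'' exactly when one of $x,y$ is auxiliary and has both parents in $\bS$. When the default is ``separated'', it is correct for every $\varepsilon$.

Suppose that the default is ``not separated'', but that $x\perp y\mid\bS$ in $\cG_\varepsilon$. Let $x'=x$ if $x$ is a main node, and otherwise let $x'$ be a parent of $x$ outside $\bS$. Define $y'$ likewise. An open path of main nodes between $x'$ and $y'$, even of length zero, would extend to an open path between $x$ and $y$. So $x'$ and $y'$ are distinct and nonadjacent, which puts both in II or both in III. For the same reason, $\bS$ contains all nodes of the earlier blocks, which are common parents. It contains no node of the later blocks, which are common children.

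If $x',y'$ lie in II, then $\varepsilon_i=0$ exactly when $a_i\in\bS$. If they lie in III, then $\varepsilon_i=0$ exactly when $u_i^0\in\bS$. So the default answer to any test is wrong for at most two strings $\varepsilon$.

\emph{Counting.} Suppose that an algorithm makes at most $T$ tests. Fix its random choices and give it default answers for up to $T$ tests. For all but at most $2T$ strings, this is its actual run, and the output is correct for at most one of those strings. Its success probability for uniformly random $\varepsilon$ is therefore at most $(2T+1)/2^k$. For this to reach $2/3$ we need $T\ge 2^k/3-1/2$, which is at least $2^{k-2}$ for $k\ge3$.
\end{proof}

\end{document}
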